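\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{\hfill$\blacksquare$\par\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}

\begin{document}
\title{Download Cost of Private Updating and Retrieval\\ from Unsynchronized Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study private updating and retrieval of one of $K$ binary messages of length $L$ from $N\ge2$ non-colluding databases, no two of which need hold the same library. The databases are the vertices of a connected graph, and the copies of each message at adjacent databases differ in at most $pL$ bits. The user's outdated copy of the desired message is within $qL$ bits of every stored copy. Here $p,q\le\frac12$, and $q=\frac12$ also covers a user with no copy. The user must hide the message index and its own copy, and has to recover, with vanishing bit error rate, only the bits on which all databases agree. For one-round schemes on any tree, we prove that the optimal download per message bit, as $L\to\infty$, is exactly
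\[
K\,h(r)+\frac{h(q)-h(r)}{C},\qquad r=\min\{p,q\},
\]
where $h$ is the binary entropy function and $C$ is the classical private information retrieval capacity. On every connected graph the optimum lies between $Kh(r)$ and this value. Hence, for any $r>0$, the download is linear in the size of the library, however many databases there are, and for $p\ge q$ a single database is optimal. The linear growth persists with any number of rounds, where we prove a lower bound of $2Kr$.
\end{abstract}

\section{Introduction}

In private information retrieval (PIR) \cite{Chor}, a user reads one of $K$ messages from $N$ databases without letting any one database learn which. With a single database, the whole library must be downloaded. With several, the undesired messages can be made to enter different answers in the same way, so that they cancel. Sun and Jafar \cite{SunJafar} showed that the best ratio of message length to download is
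\begin{align}\label{eq:C}
C=\left(1+N^{-1}+\cdots+N^{-(K-1)}\right)^{-1}.
\end{align}
A second database thus reduces the download from $K$ messages to fewer than two.

Herren, Arafa and Banawan \cite{HAB} observed that libraries such as stock records or model parameters change over time. In their \emph{private updating} problem, the user has an old copy of the desired message that is wrong in at most $f$ bits. They gave the lower bound $\bar L/C$ on the download, where $\bar L=\log_2\sum_{i\le f}\binom Li$, and proposed to approach it by privately retrieving a syndrome. In that model the user is out of date, while the databases agree with each other exactly. However, a changing library does not change at all of its replicas at the same instant. Since the whole gain of multi-database PIR comes from cancellation, one needs to know how much of it survives when the databases also differ by a Hamming distortion.

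The closest earlier works assume that most of the system is exactly synchronized. Fanti and Ramchandran \cite{FR} let a small number of records differ. Their two-round scheme locates these records and then avoids them. Banawan and Ulukus \cite{BU} found the one-round capacity when $B<N/2$ databases are arbitrarily outdated or Byzantine and the other $N-B$ are identical. Neither approach applies when every message differs slightly at every database, because then there is no exact record and no exact majority. Works on noisy side information \cite{ZC,AN} place the noise at the user and keep the databases identical.

In this paper we determine the download cost when all the copies may differ. Adjacent databases in a replication graph differ in at most a fraction $p$ of the bits of each message, and the user's copy differs from the stored ones in at most a fraction $q$. We impose a weak demand: the user needs only those bits of the desired message on which \emph{all} databases agree. Our lower bounds therefore also hold for a user who wants the newest version, the bitwise majority, or any stored version.

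Let $r=\min\{p,q\}$. For one-round schemes with vanishing error, and for every tree, we show that the optimal download per message bit is $Kh(r)+(h(q)-h(r))/C$. Trees include a pair of databases, a primary with any number of mirrors, and a replication chain. The term $Kh(r)$ is necessary on every connected graph, and it does not depend on $N$. In effect, the user must pay for the discrepancies of \emph{every} message, although it wants none of them. We also prove a lower bound linear in $K$ for interactive schemes, in which the user may relay data between the databases.

The scheme combines the query structure of Tian, Sun and Chen \cite{TSC} with the syndrome method of K\"orner and Marton \cite{KM}. The main work is the converse. We assign to each query a noise tolerance at each stored bit. Using reverse hypercontractivity \cite{MORSS}, we show that the tolerances of the $N$ queries add up to nearly $r$ at almost every desired bit. Privacy transfers the resulting cost to the undesired messages, and an argument in the style of the area theorem of coding theory \cite{MMRU} converts it into entropy. An induction modeled on \cite{SunJafar} then gives the exact value.

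\section{System Model}\label{sec:model}

Fix $N\ge2$, $K\ge1$, numbers $p,q\in[0,\frac12]$, and a connected graph $\mathcal G$ on $[N]=\{1,\dots,N\}$. Logarithms are to base $2$, and binary vectors are added modulo $2$. Database $n$ stores a library $W^n=(W^n_1,\dots,W^n_K)$ with $W^n_k\in\{0,1\}^L$, and does not know the other libraries. The user has an index $\theta\in[K]$ and a copy $\hat W\in\{0,1\}^L$. With $d_H$ denoting Hamming distance, the input $(W^{1:N},\theta,\hat W)$ is \emph{admissible} if
\begin{align}
d_H(W^n_k,W^{n'}_k)&\le pL &&\text{for every edge $nn'$ of $\mathcal G$ and every $k\in[K]$},\label{eq:p}\\
d_H(\hat W,W^n_\theta)&\le qL &&\text{for every $n\in[N]$}.\label{eq:q}
\end{align}
For a user with no copy, we omit $\hat W$ and \eqref{eq:q}.

The user has finite private randomness $U$, independent of the input. In a \emph{one-round scheme}, it sends database $n$ a query $Q_n$ that is a function of $(\theta,\hat W,U)$. The database returns
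\begin{align}
A_n=\alpha_n(Q_n,W^n),
\end{align}
a binary string from a prefix-free set determined by $Q_n$. The maps $\alpha_n$ are arbitrary. The \emph{privacy constraint} is\footnote{For $K\ge2$, this is equivalent to asking that, for any fixed libraries, admissible pairs $(\theta,\hat W)$ with different indices give the same query distribution. Indeed, any two such pairs are admissible with some common library.}
\begin{align}\label{eq:privacy}
\text{for each $n$, the distribution of $Q_n$ does not depend on $(\theta,\hat W)$.}
\end{align}
The joint distribution of the queries may depend on both.

From $(\theta,\hat W,U,A_{1:N})$ the user computes an output $\tilde W\in\{0,1\}^L$. An \emph{error} occurs at position $i$ if
\begin{align}\label{eq:error}
W^1_\theta(i)=\cdots=W^N_\theta(i)\ne\tilde W(i).
\end{align}
Let $\delta$ be the largest expected fraction of positions in error over all admissible inputs. Let $D$ be the largest expected total length of the answers over all inputs. A number $\Delta$ is \emph{achievable} if there is a sequence of private schemes with $L\to\infty$, $\delta\to0$ and $\limsup D/L\le\Delta$. The optimal one-round download cost $\Delta^*$ is the infimum of the achievable numbers.

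In an \emph{interactive scheme}, the user makes finitely many queries in sequence, each depending on everything it has seen. Let $\Pi_n$ be its conversation with database $n$. Each reply of that database is a function of $W^n$ and of the conversation so far, and lies in a prefix-free set determined by that conversation. Privacy means that, for every fixed $W^{1:N}$, the distribution of $\Pi_n$ does not depend on $(\theta,\hat W)$. The other definitions are unchanged.

\section{Main Result}

Throughout, $h$ is the binary entropy function and $r=\min\{p,q\}$.

\begin{theorem}\label{thm:main}
If $\mathcal G$ is a tree, the optimal one-round download cost is
\begin{align}\label{eq:main}
\Delta^*=Kh(r)+\frac{h(q)-h(r)}{C}.
\end{align}
For every connected graph $\mathcal G$,
\begin{align}\label{eq:general}
Kh(r)\le\Delta^*\le Kh(r)+\frac{h(q)-h(r)}{C}<Kh(r)+2.
\end{align}
For a user with no copy, the same statements hold with $q=\frac12$.
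\end{theorem}

We prove the converse in Section~\ref{sec:converse} and achievability in Section~\ref{sec:achieve}. The next theorem, proved in Section~\ref{sec:interactive}, shows that additional rounds do not remove the linear growth in $K$.

\begin{theorem}\label{thm:interactive}
For every connected graph, every $\Delta$ achievable by interactive schemes satisfies $\Delta\ge2Kr$. If $N=2$ and the user has no copy, then $\Delta\ge Kh(p)$.
\end{theorem}

\begin{remark}
For $p=0$, formula \eqref{eq:main} gives $h(q)/C$. This is the asymptotic, vanishing-error form of the cost $\bar L/C$ in \cite{HAB}, and it is the Sun--Jafar cost when $q=\frac12$. For $p\ge q$ the formula gives $Kh(q)$, the cost of downloading a syndrome of every message from one database. Thus, once the databases may be as far from each other as the user is from them, replication gives no gain in one round.
\end{remark}

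\begin{remark}
Small discrepancies have a large effect. Take $K=10^4$ and a user with no copy. Two identical databases give a download of fewer than $2$ messages. If they may differ in one bit per thousand, the optimal download is about $116$ messages, and no number of databases brings the one-round cost below $114$.
\end{remark}

\begin{remark}
The scheme meets a stronger demand than \eqref{eq:error}. With probability tending to one, its output consists of $N-1$ blocks, each an exact copy of that block at a known database. For $N=2$ the output is therefore a complete stored version. The complete version at a \emph{prescribed} database, such as the primary, can be obtained at cost at most $Kh(r)+2\sqrt K+1$ (Proposition~\ref{prop:primary}).
\end{remark}

\begin{remark}
The lower bounds apply in particular to zero-error schemes, but achievability uses vanishing error. The zero-error scheme in \cite{HAB} calls for a code whose redundancy is within one bit of the Hamming bound. Such codes do not exist in general: for fixed $f/L\in(\frac14,\frac12)$ and large $L$, they would violate the Plotkin bound. We use random parity checks instead.
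\end{remark}

\section{Proof of Main Result: Converse}\label{sec:converse}

Replacing $p$ by $r$ only shrinks the set of admissible inputs, so we assume $p\le q$. The case $q=0$ is trivial, so let $q>0$. Fix a sequence of private one-round schemes with $L\to\infty$ and $\delta\to0$. The notation $o(\cdot)$ refers to this sequence, with all other parameters fixed.

We will run the schemes on several random inputs, and we use two facts about these runs. First, if the input is admissible with probability $1-o(1)$, the expected fraction of errors is $o(1)$. Second, by \eqref{eq:privacy}, each single query $Q_n$ is independent of the input and has the same distribution in every run.

Index the bits of a library by $j=(k,i)\in\J=[K]\times[L]$. We write $X(j)$ for one bit of a library $X$, and $X(-j)$ for all its other bits. Adding \emph{noise of level $t$} means flipping each bit independently with probability $t$. Let $X$ be a uniform library independent of $Q_n$, and let $X^{(t)}$ be $X$ with noise of level $t$ added. For a query value $\mathsf q$ and $t\le\frac12$, define
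\begin{align}\label{eq:e}
e_{n,j}(\mathsf q,t)=\text{the least probability of error in guessing $X(j)$ from }\big(\alpha_n(\mathsf q,X),\,X^{(t)}(-j)\big).
\end{align}
This is nondecreasing in $t$, since the guesser can add more noise.

Fix $a\in(0,p)$, or $a=0$ if $p=0$. For $0\le k\le K$, put
\begin{align}
d_k&=\sum_{n=1}^N d_{n,k}, & d_{n,k}&=H\big(\alpha_n(Q_n,X)\,\big|\,Q_n,X_{1:k}\big),\label{eq:d}\\
c_k&=\sum_{n=1}^N c_{n,k}, & c_{n,k}&=H\big(\alpha_n(Q_n,X)\,\big|\,Q_n,X_{1:k},X^{(a)}_{k+1:K}\big).\label{eq:c}
\end{align}
Since the answers are prefix-free, $D\ge d_0\ge c_0$. Also $d_K=0$. We first bound $c_k$, which measures the part of the answers that noisy copies of the last $K-k$ messages cannot predict.

We need the following case of the reverse hypercontractive inequality \cite[Corollary~3.3]{MORSS}. Let $Y$ be uniform on a binary cube of any dimension, and let $Y'$ be $Y$ with noise of level $\epsilon\in(0,\frac12)$ added. Then, for any sets $\mathcal A$ and $\mathcal B$,
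\begin{align}\label{eq:rhc}
\Pr[Y\in\mathcal A,\ Y'\in\mathcal B]\ge\big(\Pr[Y\in\mathcal A]\Pr[Y\in\mathcal B]\big)^{1/(2\epsilon)}.
\end{align}
Write $T_\epsilon g(y)=\E[g(Y')\mid Y=y]$.

\begin{lemma}[Smoothing lemma]\label{lem:smooth}
Let $g$ take values in $[0,1]$, with $\E g(Y)\ge2\eta>0$, and let $\gamma=\eta^{1+1/\epsilon}$. Then $\Pr[T_\epsilon g(Y)<\gamma]\le\eta$.
\end{lemma}

\begin{Proof}
The set $\mathcal B=\{g\ge\eta\}$ has probability at least $\eta$. If $\mathcal A=\{T_\epsilon g<\gamma\}$ had probability greater than $\eta$, then \eqref{eq:rhc} would give
\[
\gamma>\E\big[\mathbf 1_{\mathcal A}(Y)\,T_\epsilon g(Y)\big]\ge\eta\Pr[Y\in\mathcal A,\ Y'\in\mathcal B]\ge\eta^{1+1/\epsilon},
\]
a contradiction.
\end{Proof}

The next lemma says that, however a total noise level below $p$ is divided among the databases, almost every desired bit can be guessed from some \emph{single} answer at that database's noise level.

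\begin{lemma}[Covering lemma]\label{lem:cover}
Let $\epsilon,\eta>0$ and $t_1,\dots,t_N\ge0$ satisfy $\sum_nt_n+N\epsilon<p$. Generate $Q_{1:N}$ with $\theta=k$ and uniform $\hat W$. Then
\begin{align}\label{eq:cover}
\frac1L\sum_{j\in\{k\}\times[L]}\Pr\big[e_{n,j}(Q_n,t_n)>\eta\text{ for all }n\big]\le N\eta+o(1).
\end{align}
\end{lemma}

\begin{Proof}
Let $Y$ be a uniform library and let $\hat W=Y_k$. Independently for each $n$, obtain $W^n$ from $Y$ by adding noise of level $\epsilon$ and then noise of level $t_n$. The combined level is
\[
u_n=\epsilon+t_n(1-2\epsilon)\in[\epsilon,\tfrac12].
\]
Since $\sum_nu_n<p\le q$, the law of large numbers shows that this input is admissible with probability $1-o(1)$, for every graph. Let $\delta_j$ be the probability of an error at $j=(k,i)$. The average of $\delta_j$ over $i$ is $o(1)$.

Fix $j$. For $v\in\{0,1\}$, let $P^v_{n,t}(\cdot\mid\mathsf q,y)$ be the distribution of $\alpha_n(\mathsf q,x)$ when $x(j)=v$ and $x(-j)$ is $y(-j)$ with noise of level $t$ added. Define the overlap
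\[
\beta_{n,t}(\mathsf q,y)=\sum_{\mathsf a}\min_{v}P^v_{n,t}(\mathsf a\mid\mathsf q,y)\in[0,1].
\]
The pair $(X,X^{(t)})$ is exchangeable, and $X(j)$ is uniform and independent of all other positions. The formula for the error of an optimal binary test therefore gives
\begin{align}\label{eq:overlap}
\E\,\beta_{n,t}(\mathsf q,Y)=2e_{n,j}(\mathsf q,t).
\end{align}
Moreover, as functions of $y$, we have $P^v_{n,u_n}=T_\epsilon P^v_{n,t_n}$. Since the minimum is concave,
\begin{align}\label{eq:concave}
\beta_{n,u_n}(\mathsf q,\cdot)\ge T_\epsilon\beta_{n,t_n}(\mathsf q,\cdot).
\end{align}
Write $\beta_n=\beta_{n,u_n}(Q_n,Y)$. By privacy, $Q_n$ is independent of $Y$. Applying Lemma~\ref{lem:smooth} for each query value, with \eqref{eq:overlap} and \eqref{eq:concave}, we obtain
\begin{align}\label{eq:each}
\Pr\big[e_{n,j}(Q_n,t_n)>\eta,\ \beta_n<\gamma\big]\le\eta.
\end{align}

Now condition on $(U,Y)$. This fixes the queries and the decoding rule. For each $v$, the event $W^1(j)=\cdots=W^N(j)=v$ has probability at least $\epsilon^N$. Given this event, the answers are independent with distributions $P^v_{n,u_n}$. Every tuple of answers leads to an error for one of the two values of $v$. The conditional probability of an error at $j$ is therefore at least
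\[
\epsilon^N\sum_{\mathsf a_1,\dots,\mathsf a_N}\min_v\prod_{n}P^v_{n,u_n}(\mathsf a_n\mid Q_n,Y)\ \ge\ \epsilon^N\prod_n\beta_n.
\]
Hence $\Pr[\beta_n\ge\gamma\text{ for all }n]\le\delta_j/(\epsilon\gamma)^N$. By \eqref{eq:each} and a union bound, the $j$th probability in \eqref{eq:cover} is at most $N\eta+\delta_j/(\epsilon\gamma)^N$. Averaging over $j$ proves the lemma, because $\epsilon$ and $\gamma$ do not depend on $L$.
\end{Proof}

\begin{lemma}[Synchronization cost]\label{lem:sync}
For every connected graph and $0\le k\le K$,
\begin{align}
c_k\ge(K-k)L\,h(a)-o(L).
\end{align}
\end{lemma}

\begin{Proof}
We may assume $a>0$. Fix $\eta\in(0,\frac12)$ and an integer $S>N$ so large that $\epsilon=a/S$ satisfies $a+N\epsilon<p$. Define the \emph{tolerance} $\tau_{n,j}(\mathsf q)$ as the largest $t\in\{\epsilon,2\epsilon,\dots,S\epsilon\}$ with $e_{n,j}(\mathsf q,t)\le\eta$, and as $0$ if there is none. Let $\J'=\{k+1,\dots,K\}\times[L]$.

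\emph{Step 1: tolerance costs entropy.} Fix $n$ and $\mathsf q$, and let $A=\alpha_n(\mathsf q,X)$. Couple $X=X^{(0)},X^{(\epsilon)},\dots,X^{(S\epsilon)}$ so that each is obtained from the preceding one by adding fresh noise. Put $G_s=(X_{1:k},X^{(s\epsilon)}_{k+1:K})$. Then $A$, $G_{s-1}$, $G_s$ form a Markov chain, and the bits of $G_{s-1}$ are independent given $G_s$. Hence, for $1\le s\le S$,
\begin{align}\label{eq:step}
H(A\mid G_s)-H(A\mid G_{s-1})=I(A;G_{s-1}\mid G_s)\ge\sum_{j\in\J'}I\big(A;G_{s-1}(j)\mid G_s\big).
\end{align}
Suppose that $s\epsilon\le\tau_{n,j}(\mathsf q)$. Then $e_{n,j}(\mathsf q,s\epsilon)\le\eta$. A guesser who has $G_s$ can simulate the side information in \eqref{eq:e} by adding noise to $X_{1:k}$. Fano's inequality thus gives $H(X(j)\mid A,G_s)\le h(\eta)$, and so
\begin{align*}
I\big(A;G_{s-1}(j)\mid G_s\big)&\ge I\big(X(j);G_{s-1}(j)\mid G_s\big)-H\big(X(j)\mid A,G_s\big)\\
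&\ge h(s\epsilon)-h((s-1)\epsilon)-h(\eta).
\end{align*}
The other terms in \eqref{eq:step} are nonnegative. Summing over $s$, and then averaging over the query, gives
\begin{align}\label{eq:area}
c_{n,k}\ge\sum_{j\in\J'}\Big(\E\,h\big(\tau_{n,j}(Q_n)\big)-S\,h(\eta)\Big).
\end{align}

\emph{Step 2: the tolerances add up to nearly $a$.} Each expectation in \eqref{eq:area} depends only on the distribution of one query. By privacy, for $j$ in message $k'$ we may evaluate all $N$ of them with $\theta=k'$ and uniform $\hat W$. Write $\tau_{n,j}=\tau_{n,j}(Q_n)$ in this run.

Suppose that $\sum_n\tau_{n,j}\le a-N\epsilon$. Then the numbers $t_n=\tau_{n,j}+\epsilon$ lie in $\{\epsilon,\dots,S\epsilon\}$ and have sum at most $a$. By the maximality of the tolerances, $e_{n,j}(Q_n,t_n)>\eta$ for every $n$. There are at most $S^N$ possible vectors $t_{1:N}$, and Lemma~\ref{lem:cover} applies to each. Thus
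\begin{align}\label{eq:bad}
\frac1L\sum_{j\in\{k'\}\times[L]}\Pr\Big[\sum_n\tau_{n,j}\le a-N\epsilon\Big]\le NS^N\eta+o(1).
\end{align}
By concavity, $h(t)\ge t\,h(a)/a$ on $[0,a]$. Outside the event in \eqref{eq:bad}, we therefore have $\sum_nh(\tau_{n,j})\ge(1-N/S)h(a)$. Summing \eqref{eq:area} over $n$ now yields
\[
\liminf\frac{c_k}{L}\ge(K-k)\Big[\big(1-NS^N\eta\big)\Big(1-\frac NS\Big)h(a)-NS\,h(\eta)\Big].
\]
The left side depends on neither $\eta$ nor $S$. Let $\eta\to0$, and then $S\to\infty$.
\end{Proof}

Since $D\ge c_0$, letting $a\to p$ proves the lower bound in \eqref{eq:general}. The exact value for trees needs one more step.

\begin{lemma}[Induction lemma]\label{lem:induction}
Let $\mathcal G$ be a tree and let $b\in(0,q)$. For $1\le k\le K$,
\begin{align}\label{eq:induction}
d_{k-1}\ge L\,h(b)+\frac1N\,d_k+\Big(1-\frac1N\Big)c_k-o(L).
\end{align}
\end{lemma}

\begin{Proof}
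We use the following random input. The first $k$ messages are uniform and identical at all databases; call them $W_{1:k}$. The other messages are drawn independently of these. They are uniform at one vertex and are passed along the tree, with fresh noise of level $a$ on each edge. Their joint distribution does not depend on the starting vertex. Set $\theta=k$, and let $\hat W$ be $W_k$ with noise of level $b$ added. This input is admissible with probability $1-o(1)$.

Let $R=(U,\hat W)$, which determines all the queries. Each pair $(Q_n,W^n)$ is distributed as $(Q_n,X)$. Hence
\begin{align}\label{eq:split}
d_{k-1}\ge H(A_{1:N}\mid R,W_{1:k-1})=I(A_{1:N};W_k\mid R,W_{1:k-1})+H(A_{1:N}\mid R,W_{1:k}).
\end{align}
We have $H(W_k\mid R,W_{1:k-1})=Lh(b)$. All databases agree on $W_k$, so the user recovers it with bit error rate $o(1)$. By Fano's inequality applied to each bit, the mutual information in \eqref{eq:split} is at least $Lh(b)-o(L)$.

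For the last term, root the tree at any vertex $n$, and order the vertices so that parents precede their children. The chain rule, followed by further conditioning, gives
\begin{align}\label{eq:root}
H(A_{1:N}\mid R,W_{1:k})\ge H(A_n\mid R,W_{1:k})+\sum_{n'\ne n}H\big(A_{n'}\mid R,W_{1:k},\text{ all libraries preceding }n'\big).
\end{align}
The copies of the last $K-k$ messages are jointly independent of $(R,W_{1:k})$, and each single query is independent of $W_{1:k}$. The first term on the right of \eqref{eq:root} therefore equals $d_{n,k}$. Given the preceding libraries, $W^{n'}_{k+1:K}$ is the copy at the parent of $n'$ with noise of level $a$ added. So the term for $n'$ equals $c_{n',k}$. Averaging \eqref{eq:root} over the $N$ roots gives $d_k/N+(1-1/N)c_k$, as required.
\end{Proof}

Put $x_k=d_k/L-(K-k)h(a)$, so that $x_K=0$. Lemmas~\ref{lem:sync} and~\ref{lem:induction} give
\[
x_{k-1}\ge h(b)-h(a)+\frac{x_k}{N}-o(1).
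\]
Iterating $K$ times and using \eqref{eq:C}, we obtain
\[
\frac DL\ge Kh(a)+x_0\ge Kh(a)+\frac{h(b)-h(a)}{C}-o(1).
\]
Letting $a\to p$ and $b\to q$ proves the converse part of \eqref{eq:main}. A scheme for a user with no copy is also a scheme for $q=\frac12$ that ignores $\hat W$, so the same bounds apply to it.

\section{Proof of Main Result: Achievability}\label{sec:achieve}

If two databases return syndromes of nearby words under the same parity check matrix, the user can decode the difference of the words \cite{KM}. This difference is all that is needed to cancel an undesired message. The same syndromes also supply part of the desired message.

\subsection{Example: $N=2$, $K=2$, $L=7$, and One Differing Bit per Message}

Suppose that the user has no copy. Let $\mathsf H_1$ be the $3\times7$ parity check matrix of the Hamming code, and let $\mathsf H_2$ complete it to an invertible $7\times7$ matrix. A query is a subset of $\{1,2\}$. The two queries are uniform subsets that differ exactly in $\theta$. Take $\theta=1$. Write $W_1,W_2$ for the copies at the database whose query omits $1$, and $W_1',W_2'$ for the other copies. The two rows below are equally likely.

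\begin{center}
\begin{tabular}{|c|c|c|}
\hline
Answer to the query omitting $1$ & Answer to the query containing $1$ & Bits\\ \hline
empty & $\mathsf H_1W_1',\ \ \mathsf H_2W_1'$ & $7$\\ \hline
$\mathsf H_1W_2,\ \ \mathsf H_2W_2$ & $\mathsf H_1W_1',\ \ \mathsf H_1W_2',\ \ \mathsf H_2(W_1'+W_2')$ & $17$\\ \hline
\end{tabular}
\end{center}

In the second row, the user decodes $W_2+W_2'$ from its syndrome, and can then isolate $\mathsf H_2W_1'$. In both rows it recovers $W_1'$. The expected download is $12=2\cdot3+(7-3)/C$ bits, which has the form of \eqref{eq:main}.

\subsection{The General Scheme}

Fix $\epsilon>0$, and let $\bar h(t)=h(\min\{t,\frac12\})$. Put $m=\lceil L/(N-1)\rceil$, and pad all words with zeros to length $(N-1)m$. Define $\ell_1,\ell_2\ge0$ by
\[
\ell_1=\big\lceil m(\bar h(r+\epsilon)+\epsilon)\big\rceil,\qquad \ell_1+\ell_2=\big\lceil m(\bar h(q+\epsilon)+\epsilon)\big\rceil.
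\]

\emph{Queries.} The user draws the following independently and uniformly: a partition of the positions into blocks $1,\dots,N-1$ of size $m$; binary matrices $\mathsf H_1$ and $\mathsf H_2$ of sizes $\ell_1\times m$ and $\ell_2\times m$; and a vector $z\in\mathbb Z_N^K$. Following \cite{TSC}, it forms $z^n$ by adding $n$ modulo $N$ to coordinate $\theta$ of $z$. Database $n$ receives the partition, the matrices and $z^n$. Since $z^n$ is uniform and independent of the rest, \eqref{eq:privacy} holds.

\emph{Answers.} Let $B^n_k$ be block number $z^n_k$ of $W^n_k$, with $B^n_k=0$ if $z^n_k=0$. Database $n$ returns $\mathsf H_1B^n_k$ for each $k$ with $z^n_k\ne0$. It also returns
\[
\sigma_n=\sum_{k=1}^K\mathsf H_2B^n_k,
\]
unless $z^n=0$, in which case the user knows that $\sigma_n=0$. The expected download is
\[
D=K(N-1)\ell_1+N(1-N^{-K})\ell_2=(N-1)\Big(K\ell_1+\frac{\ell_2}{C}\Big).
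\]
As $L\to\infty$ and then $\epsilon\to0$, the ratio $D/L$ tends to the right side of \eqref{eq:main}.

\emph{Decoding.} Fix an admissible input. By Hoeffding's inequality for sampling without replacement, with probability $1-o(1)$ the bounds \eqref{eq:p} and \eqref{eq:q} hold within every block, with radii $(p+\epsilon)m$ and $(q+\epsilon)m$. Condition on such a partition and on $z$.

A Hamming ball of radius $tm$ has at most $2^{m\bar h(t)}$ elements. Two distinct vectors have the same syndrome under $\ell$ uniform parity checks with probability $2^{-\ell}$. Hence, if $\ell\ge m(\bar h(t)+\epsilon)$, a fixed vector in a known ball of radius $tm$ can be recovered from its syndrome, except with probability at most $2^{-\epsilon m}$. We use this fact a number of times that does not depend on $L$.

Let $n_0$ be the database with $z^{n_0}_\theta=0$. Suppose first that $p<q$. For $k\ne\theta$, all databases use the same block of message $k$. For every edge $nn'$, the user therefore recovers $B^n_k+B^{n'}_k$ from $\mathsf H_1B^n_k+\mathsf H_1B^{n'}_k$. Adding along paths of $\mathcal G$ gives $B^n_k+B^{n_0}_k$ for all $n$. The user then computes
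\[
\mathsf H_2B^n_\theta=\sigma_n+\sigma_{n_0}+\sum_{k\ne\theta}\mathsf H_2\big(B^n_k+B^{n_0}_k\big).
\]
If $p\ge q$, then $\ell_2=0$ and this step is not needed.

In both cases, the user has $\ell_1+\ell_2$ parity checks of $B^n_\theta$ for each $n\ne n_0$. It recovers $B^n_\theta$ within the ball of radius $(q+\epsilon)m$ around the corresponding block of $\hat W$. A user with no copy takes $q=\frac12$ and searches all of $\{0,1\}^m$ instead, which works because $\ell_1+\ell_2\ge(1+\epsilon)m$. As $n$ ranges over $[N]\setminus\{n_0\}$, the label $z^n_\theta$ ranges over all $N-1$ blocks. Thus, with probability $1-o(1)$, every output bit equals the bit stored at some database, and no error \eqref{eq:error} occurs. This completes the proof of Theorem~\ref{thm:main}.

\subsection{Retrieving the Version at a Prescribed Database}

\begin{proposition}\label{prop:primary}
For every connected graph, there are private one-round schemes that output $W^1_\theta$ with probability $1-o(1)$, uniformly over admissible inputs, with $\limsup D/L\le Kh(r)+2\sqrt K+1$.
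\end{proposition}

\begin{Proof}
Database $1$ returns $Lh(r)+o(L)$ uniform parity checks of each of its messages, where the $o(L)$ term tends to infinity. If $q\le p$, these and $\hat W$ determine $W^1_\theta$ with probability $1-o(1)$. For $p=q=\frac12$ they do so without $\hat W$.

Otherwise $r=p$. Let $n$ be a neighbor of database $1$, and let $g=\lceil\sqrt K\rceil$. The user assigns the messages independently and uniformly to $g$ groups. Database $1$ receives this assignment and also returns the sum of each group. Database $n$ receives a set $\mathcal S$, which contains the other members of the group of $\theta$, and contains $\theta$ itself independently with probability $1/g$. Every index then lies in $\mathcal S$ independently with probability $1/g$, so both queries are private.

Database $n$ returns $W^n_k$ for $k\in\mathcal S$. Using the parity checks, the user corrects these words to $W^1_k$, and removes those with $k\ne\theta$ from the sum of the group of $\theta$. The additional expected download is $(g+K/g)L\le(2\sqrt K+1)L$.
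\end{Proof}

\section{Proof of the Interactive Lower Bounds}\label{sec:interactive}

We prove Theorem~\ref{thm:interactive} by adapting the direct sum arguments of information complexity \cite{BJKS,BR}. Privacy plays the role that the need to solve every instance plays there. Let $\Pi$ be the full transcript. Let $\mathcal R_n(\Pi_n)$ be the set of libraries for which database $n$ gives the replies recorded in $\Pi_n$ to the queries recorded there. For fixed $(\theta,\hat W,U)$, the contents that produce a given transcript form the product set $\prod_n\mathcal R_n(\Pi_n)$. The maps $\mathcal R_n$ do not depend on $\theta$.

In each of the two random inputs below, let $\delta_j$, for $j=(k,i)$, be the probability of an error at position $i$ when $\theta=k$. Both inputs are admissible with probability $1-o(1)$, so the average of $\delta_j$ over $\J$ is $o(1)$.

\subsection{Any Number of Databases}

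Assume $r>0$, and fix $\rho\in(0,2r)$. Let $Y$ be a uniform library, and let $\mathcal E\subseteq\J$ contain each position independently with probability $\rho$. Outside $\mathcal E$, every database agrees with $Y$. On $\mathcal E$, the databases hold independent uniform bits. Set $\hat W=Y_\theta$ and $G=(Y,\mathcal E)$. All the disagreement probabilities in \eqref{eq:p} and \eqref{eq:q} equal $\rho/2<r$.

By the product property, the libraries are independent given $(G,U,\Pi)$, and
\[
\mu_{n,j}=\Pr[W^n(j)=1\mid G,U,\Pi]
\]
is a function of $(G,\Pi_n)$ that does not depend on $\theta$. For any $\theta$,
\begin{align}\label{eq:int}
D\ge H(\Pi\mid G,U)\ge I(\Pi;W^{1:N}\mid G,U)\ge\sum_{j\in\J}\Big(N\rho-\sum_n\E\,h(\mu_{n,j})\Big).
\end{align}
By privacy, the distribution of $(G,\Pi_n)$ does not depend on $\theta$. We may therefore evaluate the term $j=(k,i)$ with $\theta=k$.

Let $\nu_j=\min_n\min\{\mu_{n,j},1-\mu_{n,j}\}$. Given $(G,U,\Pi)$, the output is fixed, and each of the two unanimous values at $j$ has probability at least $\nu_j^N$. Thus $\E\nu_j^N\le\delta_j$. By Jensen's inequality, the average of $\E h(\nu_j)$ over $\J$ is $o(1)$. Finally,
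\[
\sum_nh(\mu_{n,j})\le(N-1)\mathbf 1\{j\in\mathcal E\}+h(\nu_j).
\]
Substituting in \eqref{eq:int} gives $D\ge KL\rho-o(L)$. Letting $\rho\to2r$ proves the first claim.

\subsection{Two Databases and No User Copy}

Assume $p>0$, and fix $a\in(0,p)$. Let $X=W^1$ be uniform, and let $Y=W^2$ be $X$ with noise of level $a$ added. Order $\J$ arbitrarily. Given $U$ and the earlier transcript, each reply is determined by $X$ or by $Y$. By the chain rule, each reply therefore contributes to only one of the two mutual informations below, and contributes at most its conditional entropy. Hence
\begin{align}
D&\ge H(\Pi\mid U)\ge I(\Pi;X\mid Y,U)+I(\Pi;Y\mid X,U)\nonumber\\
&=\sum_{j\in\J}\Big(2h(a)-H\big(X(j)\mid X(<j),Y,U,\Pi\big)-H\big(Y(j)\mid Y(>j),X,U,\Pi\big)\Big).\label{eq:two}
\end{align}
Given $(Y,U,\Pi)$, the distribution of $X$ is its distribution given $Y$, restricted to $\mathcal R_1(\Pi_1)$. So the first conditional entropy is the expectation of a fixed function of $(X,Y,\Pi_1)$, and by privacy it does not depend on $\theta$. The same holds for the second. We evaluate the term $j=(k,i)$ with $\theta=k$.

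Let $F=(X(<j),Y(>j),U,\Pi)$. The two conditional entropies in \eqref{eq:two} add up to at most
\begin{align}\label{eq:pair}
H\big(X(j)\mid Y(j),F\big)+H\big(Y(j)\mid X(j),F\big).
\end{align}
Given $X(\le j)$ and $Y(\ge j)$, the remaining parts $X(>j)$ and $Y(<j)$ are independent, and their distributions do not depend on $(X(j),Y(j))$. By the product property, the distribution $\pi_{xy}$ of $(X(j),Y(j))$ given $F$ is therefore its prior distribution multiplied by a function of $x$ and a function of $y$. It follows that
\begin{align}\label{eq:cross}
a^2\pi_{00}\pi_{11}=(1-a)^2\pi_{01}\pi_{10}.
\end{align}

On the compact set of distributions satisfying \eqref{eq:cross}, consider the continuous function
\[
\Phi(\pi)=H_\pi(x\mid y)+H_\pi(y\mid x)-H_\pi(x+y).
\]
If $\min\{\pi_{00},\pi_{11}\}=0$, then \eqref{eq:cross} forces a row or a column of $\pi$ to vanish. One of the two bits is then constant, and $\Phi(\pi)=0$. By compactness, for each $\xi>0$ there is a constant $M=M(a,\xi)$ such that $\Phi(\pi)\le\xi+M\min\{\pi_{00},\pi_{11}\}$.

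The output is determined by $F$, so $\E\min\{\pi_{00},\pi_{11}\}\le\delta_j$. Also $H(X(j)+Y(j)\mid F)\le h(a)$. Thus \eqref{eq:pair} is at most $h(a)+\xi+M\delta_j$, and \eqref{eq:two} gives $D\ge KL(h(a)-\xi)-o(L)$. Letting $\xi\to0$ and $a\to p$ completes the proof of Theorem~\ref{thm:interactive}.

\section{Conclusions and Discussions}

We have determined the asymptotic one-round download cost of private updating and retrieval, with vanishing error, when the databases form a tree and adjacent copies differ by a bounded Hamming distortion. The cost has two parts. A fraction $h(r)$ of each message is paid for as if there were only one database. The rest of the user's uncertainty is retrieved at the classical PIR capacity. The first part is necessary on every connected graph, even though the user asks only for bits on which all databases agree.

Several questions remain. For graphs with cycles, our bounds differ by less than two messages, and we do not know the exact value. For interactive schemes, Theorems~\ref{thm:main} and~\ref{thm:interactive} determine the coefficient of $K$ when $N=2$ and the user has no copy. In general they place it between $2r$ and $h(r)$. The cost at a fixed positive bit error rate, and the cost with colluding databases, are also open.

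\end{document}
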